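# Distribution Recovery without Score Approximation: Random Feature Diffusion Models Are Minimax Optimal on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual explanation of why diffusion models succeed on low-dimensional data is that a network learns features adapted to the data and thereby approximates the score. This paper shows that neither adapted features nor an accurate score is needed. We consider a two-layer network whose first layer is random, frozen and of rank $r$ in the data. The second layer is trained by gradient descent on the denoising loss. Suppose that the data have a $\beta$-smooth density on an unknown $d$-dimensional manifold in $\mathbb R^D$ and that $r\ge 2d+1$. Then a clipped DDPM sampler attains the minimax Wasserstein rate $n^{-(\beta+1)/(2\beta+d)}$, up to logarithms. Neither the bound nor the number of features depends on $D$. The method does not use $\beta$ or $d$, and its running time is polynomial in $n$ and linear in $D$. For arbitrary data of covering dimension $d$, every rank $r>d$ gives the rate $n^{-(1/d-1/r)}$. In contrast, no data-independent family of $\mathrm{poly}(D)$ features can approximate the scores of such data. The squared score error of our model grows at least linearly in $D$, even on spheres.

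## 1 Introduction

Diffusion models generate data by learning to undo Gaussian noise (Ho et al., 2020; Song et al., 2021). They work well in very high dimension, and this is commonly attributed to the low intrinsic dimension of real data.

Chen et al. (2023) made this explanation precise for data on an unknown linear subspace. Their score network consists of a linear encoder, a low-dimensional network, a linear decoder and a skip connection. They prove that a global minimizer of the score matching loss aligns the encoder with the subspace, approximates the score, and consequently recovers the distribution. Later work extended this argument to manifolds and reached the minimax rate (Tang and Yang, 2024; Azangulov et al., 2024).

These guarantees concern global minimizers of nonconvex problems, and the nonconvexity seems hard to avoid. Noisy inputs fill all of $\mathbb R^D$, so a network must find the relevant directions before it can represent the score. This raises two questions.

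*Q1. Can a network trained by gradient descent, in polynomial time, learn nonlinear low-dimensional data at the optimal rate and with no statistical cost for the ambient dimension?*

*Q2. Does a diffusion model have to approximate the score in order to recover the distribution?*

We show that the answer to Q1 is yes, because the answer to Q2 is no. We keep the linear encoder and the skip connection of Chen et al. (2023). We draw the encoder at random, never train it, and let the output range over all of $\mathbb R^D$. Such a network discards most of the information in its input. However, the encoded part of its backward process is a self-contained diffusion model in $\mathbb R^r$. The remaining part averages recent predictions and forgets its early mistakes.

Our results are the following.

- We show that no fixed family of $\mathrm{poly}(D)$ features approximates the scores of low-dimensional data (Theorem 1). The best denoiser that sees only the encoded input behaves differently. It is approximated by $n^2$ random Fourier features, whatever $D$ is (Theorem 2).

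- We show that gradient descent with weight decay, followed by validation, estimates this denoiser at a rate governed by the intrinsic dimension (Theorem 3).

- Our main result is an end-to-end guarantee that covers approximation, estimation, optimization and discretization (Theorem 4). On smooth manifolds the generated distribution converges at the minimax rate $\tilde O(n^{-(\beta+1)/(2\beta+d)})$, uniformly in $D$. Without any smoothness, it converges at a polynomial rate as soon as the rank exceeds the intrinsic dimension.

### 1.1 Related work

Oko et al. (2023) proved that diffusion models are nearly minimax optimal on cubes and linear subspaces. Tang and Yang (2024) treated manifolds. Azangulov et al. (2024) removed the dependence on $D$, using a network class built from a preliminary estimate of the manifold. Other geometric models are studied by Yakovlev and Puchkin (2025), Chakraborty et al. (2026) and Zhang et al. (2026). These works analyze empirical risk minimizers and proceed through score accuracy. The rate in our manifold theorem is therefore known. What is new is that gradient descent on data-independent features attains it.

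Guarantees that include training are more limited. Han et al. (2024) work in the kernel regime and do not exploit intrinsic dimension. Huang et al. (2026) analyze a two-stage feature learning procedure on manifolds. They do not quantify the training time, and their end-to-end bound assumes a known low-dimensional linear subspace that contains the manifold. George and Macris (2026) compute the score error of random features with a dense first layer, and find that the benefit of low dimension diminishes on nonlinear manifolds.

Li and He (2025) observed experimentally that a narrow linear input layer can improve a diffusion model that predicts clean data. Guo et al. (2025) run a diffusion model on random sketches of sparse data and decode by compressed sensing. Our model has no separate decoding stage. Other gaps between score estimation and generation appear in Khelifa et al. (2026), Shen et al. (2026) and Baliga (2026). They concern, respectively, non-gradient errors, recovery of the support, and the score at zero noise.

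Several of our tools are borrowed. Clipping and the scale-by-scale Wasserstein analysis follow Oko et al. (2023), and the discretization bound is in the spirit of Benton et al. (2024). Local polynomial approximation of denoisers was used by Gatmiry et al. (2024). Hamm and Steinwart (2021) showed that Gaussian kernels adapt to covering dimension. Our projection lemma adapts classical embedding arguments (Sauer et al., 1991; Hunt and Kaloshin, 1999; Barański et al., 2023). The leave-one-out argument goes back to Forster and Warmuth (2002). Theorem 1 adapts the standard dimension lower bound for linear methods (Kamath et al., 2020), and Wang (2026) compares learner classes for related denoising problems.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B_a$ for the closed ball of radius $a$ in $\mathbb R^d$, and $N(\mathcal S,\epsilon)$ for the size of a smallest $\epsilon$-net in $\mathcal S$. The letter $\xi$ denotes a standard Gaussian vector. The bound $\|g\|_{C^a}\le B$ means that all partial derivatives of order less than $a$ have Euclidean norm at most $B$, and that those of order $\lceil a\rceil-1$ are Hölder with exponent $a+1-\lceil a\rceil$ and constant $B$.

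We put $L=\lceil\log n\rceil$. Constants $c,C$ may depend on the parameters $d,d',\beta,B,r,\delta$ below, but **never on $D$ or $n$**. We assume $n\ge C$. The symbol $\tilde O$ hides a factor $CL^C$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in $D$.

## 2 Preliminaries

**Forward process and score matching.** Let $X\sim P_{\rm data}$. The Ornstein–Uhlenbeck process started at $X$ satisfies $X_t\mid X\sim\mathsf N(\alpha(t)X,h(t)I_D)$, where $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. Denote its law by $P_t$ and its density by $p_t$. It is convenient to rescale:
$$X_t/\alpha(t)=X+\sigma\xi/\sqrt D,\qquad \sigma^2=D(e^t-1).$$
Thus $\sigma$ is the typical length of the noise. A denoiser $u(x,\sigma)$ defines the score model
$$s(x,t)=\frac{\alpha(t)\,u(x/\alpha(t),\sigma)-x}{h(t)}. \tag{1}$$
The true score corresponds to the posterior mean $u^\star$ of $X$. Denoising score matching is least squares regression of $X$ on its noisy version (Vincent, 2011). With $\lambda=\alpha^2/h=D/\sigma^2$, the usual score error is
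$$\int\|s(\cdot,t)-\nabla\log p_t\|^2_{L^2(P_t)}\,dt=\int\mathbb E|u-u^\star|^2\,d\lambda. \tag{2}$$

**Backward process.** We use the noise levels
$$\sigma_k=\sqrt n\,e^{-k/n},\qquad 0\le k\le K=nL,$$
and put $\gamma=1-e^{-2/n}\le 2/n$. The DDPM sampler starts at $x_0\sim\mathsf N(0,\sigma_0^2I_D/D)$ and iterates
$$x_{k+1}=(1-\gamma)x_k+\gamma u_k+\sqrt{\gamma/D}\;\sigma_{k+1}\xi_k, \tag{3}$$
where $u_k$ is the current prediction of the clean point. We group the steps into $L$ *stages*. For $0\le j<L$, stage $j$ consists of the indices $I_j=\{jn,\dots,(j+1)n-1\}$ and begins at noise level $\bar\sigma_j=\sigma_{jn}$.

## 3 Decomposition of the backward process

Throughout, $P_{\rm data}$ is supported on an unknown compact subset $\mathcal M$ of the unit ball of $\mathbb R^D$, and $d\ge2$. We use two notions of low dimension.

**Assumption 1.** $N(\mathcal M,\epsilon)\le B\epsilon^{-d}$ for all $0<\epsilon\le1$.

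**Assumption 2.** Let $d$ be an integer and $\beta\ge1$. There are at most $B$ charts $\psi_i:\mathbb B_2\to\mathcal M$ with the following properties.

1. $\|\psi_i\|_{C^{\beta+1}}\le B$ and $|\psi_i(u)-\psi_i(u')|\ge|u-u'|/B$.
2. Each $x\in\mathcal M$ has an index $i$ such that $x\in\psi_i(\mathbb B_1)$ and $\psi_i(\mathbb B_2)$ contains every point of $\mathcal M$ within distance $1/B$ of $x$.
3. On $\psi_i(\mathbb B_2)$, the law $P_{\rm data}$ is the pushforward of $e^{q_i(u)}du$, where $\|q_i\|_{C^\beta}\le B$.

Assumption 2 is the usual smooth manifold model, written so that its constants do not involve $D$. It implies Assumption 1 with a larger $B$.

Fix a rank $r\le D$, padding the data with zeros if necessary. Let $V\in\mathbb R^{D\times r}$ be uniformly distributed among matrices with orthonormal columns, and set
$$\Phi=\sqrt D\,V^\top,\qquad Q=I_D-VV^\top.$$
We call $\Phi x$ the *code* of $x$. Our denoisers have the form $u(x,\sigma)=f(\Phi x,\sigma)$ with $f:\mathbb R^{r+1}\to\mathbb R^D$. The best of them is the *sketched denoiser*
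$$m(z,\sigma)=\mathbb E[X\mid \Phi X+\sigma\xi=z].$$

**Lemma 1.** Run (3) with $u_k=f(\Phi x_k,\sigma_k)$. Then $z_k=\Phi x_k$ and $w_k=Qx_k$ satisfy
$$z_{k+1}=(1-\gamma)z_k+\gamma\,\Phi f(z_k,\sigma_k)+\sqrt\gamma\,\sigma_{k+1}V^\top\xi_k,\qquad 
w_k=\sum_{l<k}a_{kl}\,Qf(z_l,\sigma_l)+\zeta_k .$$
Here $\zeta_k\sim\mathsf N(0,\sigma_k^2Q/D)$ is independent of the codes. The weights $a_{kl}=\gamma(1-\gamma)^{k-1-l}$ satisfy
$$\sum_{l<k}a_{kl}=1-\sigma_k^2/n,\qquad \sum_{l<k}a_{kl}\sigma_l\le2.2\,\sigma_k .$$

The function $\Phi m$ is the exact denoiser for the law of $\Phi X$. So when $f=m$, the code follows a correctly specified diffusion model in $\mathbb R^r$. The orthogonal part never feeds back into it, and it puts most of its weight on the latest predictions. These predictions are accurate provided that the code determines the data.

To quantify this, we fix a parameter $\rho\ge1$ and use the Hilbert norm
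$$\|x\|_*^2=|\Phi x|^2+\rho^{-2}|Qx|^2 .$$
For $M_k=m(\Phi X+\sigma_k\xi,\sigma_k)$, define
$$\theta^2=\max_{k<K}\ \mathbb E\Big[\|X-M_k\|_*^2\;\mathbf 1\big\{\|X-M_k\|_*>\tfrac14L^2\min(\sigma_k,1)\big\}\Big].$$
Let $\mathcal U$ be the set of unit secants $(x-x')/|x-x'|$ of $\mathcal M$. We treat three settings together.

| Setting | Data | Rank | $\rho$ | $\tau_n$ | $\epsilon_n$ |
|---|---|---|---|---|---|
| (M) | Assumption 2 | $r\ge2d+1$ | $1$ | $n^{-1/(2\beta+d)}$ | $\tau_n^{\beta+1}$ |
| (G) | Assumption 1 | $r>d$ | $n^{1/r}$ | $n^{-1/d}$ | $\tau_n$ |
| (S) | Assumption 1 and $N(\mathcal U,\epsilon)\le B\epsilon^{-d'}$ for $\epsilon\le1$ | $r>d'$ | $1$ | $n^{-1/d}$ | $\tau_n$ |

In each setting $\epsilon_n^2=\tau_n^{2-d}/n\ge1/n$. Setting (S) includes every bounded distribution on a $d$-dimensional subspace, with $d'=d-1$. It also includes finite unions of such subspaces, with $d'=2d-1$.

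**Lemma 2.** Let $\delta\in(0,1)$ and $\varpi(t)=t\sqrt{\log(e+1/t)}$. In each setting, the following hold with probability at least $1-\delta$ over $V$.

(a) $\|x\|_*\le C$ and $\|x-x'\|_*\le C\varpi(|x-x'|)$ for all $x,x'\in\mathcal M$. In setting (M), this remains true when $\mathcal M$ is enlarged by all the vectors $\partial^\nu\psi_i(u)$ with $|\nu|\le\lceil\beta\rceil$.

(b) In settings (M) and (S), $|\Phi(x-x')|\ge c|x-x'|$ for all $x,x'\in\mathcal M$.

(c) $\theta=\tilde O(\epsilon_n)$.

We call such a matrix $V$ *good*. A good encoder does not give a good score, as the next example shows. The proofs for this section are in Appendix A.

**Example 1.** Let $P_A$ be the uniform law on the unit sphere of the column span of $A\in\mathbb R^{D\times(d+1)}$, where $A$ has orthonormal columns. It satisfies Assumption 2 with $B$ independent of $D$. However $f$ is chosen, the score error (2) over $2r\le\sigma^2\le4r$, averaged over $V$, is at least
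$$\frac{D}{8r}-(d+1).$$
The same example shows that the condition $r>d$ in (G) cannot be weakened. If $r\le d$, then for every $V$ the sampler of Lemma 1 with $f=m$ flattens the sphere onto a hyperplane.

## 4 Denoiser approximation and estimation

### 4.1 Approximation

The failure in Example 1 is not specific to our architecture. No choice of fixed features can approximate the score.

**Theorem 1.** Fix $d$, $t>0$ and $p\ge1$. There is $c_0=c_0(d,t,p)>0$ with the following property. For each $D$, let $\mathcal H_D$ be a linear space of functions $\mathbb R^D\to\mathbb R$ of dimension at most $D^p$. Let $P_{\rm data}=P_A$ with $A$ uniformly random. With probability tending to one as $D\to\infty$, every vector field $s$ with coordinates in $\mathcal H_D$ satisfies
$$\|s-\nabla\log p_t\|_{L^2(P_t)}\ge c_0 .$$

The theorem holds for any amount of data. It allows skip connections, and it covers random features by conditioning on them. An analysis that needs a vanishing score error therefore cannot give a $D$-free guarantee for such models.

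We approximate the sketched denoiser instead. Let $J=n^2$ and draw $\omega_1,\dots,\omega_J\sim\mathsf N(0,I_{r+1})$ independently. For a scale $\tau>0$ and an input $Z=(z,\sigma)$, define
$$\varphi_\tau(Z)=J^{-1/2}\big(\cos\langle\omega_i,Z/b\rangle,\ \sin\langle\omega_i,Z/b\rangle\big)_{i\le J},\qquad b=\tau/L^4 .$$
Our networks are
$$u(x,\sigma)=\Theta\,\varphi_\tau(\Phi x,\sigma),\qquad\Theta\in\mathbb R^{D\times2J}.$$
This is the random Fourier feature model of Rahimi and Recht (2007), except that the frozen weight matrix acting on $x$ has rank $r$. We write $\|\Theta\|_*^2$ for the sum of the squared $*$-norms of the columns.

A *stage-$j$ example* is a pair $(Z,X)$, where $X\sim P_{\rm data}$, the index $k$ is uniform on $I_j$, and $Z=(\Phi X+\sigma_k\xi,\sigma_k)$.

**Theorem 2.** Let $V$ be good and fix a stage $j$. Suppose that either

1. $\tau=\bar\sigma_j\ge\tau_n$, or
2. we are in setting (M) and $\bar\sigma_j<\tau_n\le\tau\le e\tau_n$.

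Then, for a stage-$j$ input $Z$,
$$\mathbb E_\omega\inf_\Theta\Big\{\mathbb E_Z\|\Theta\varphi_\tau(Z)-m(Z)\|_*^2+n^{-2}\|\Theta\|_*^2\Big\}=\tilde O(\epsilon_n^2).$$

**The bandwidth stops shrinking.** In the second case the noise may be far smaller than the scale of the features. The score is singular there, but the denoiser remains smooth. This is how a linear method generalizes between training points.

### 4.2 Estimation by gradient descent

We are given $2n$ independent data points. At each stage $j$ we turn them into $n$ training examples $(Z_i,X_i)$ and $n$ validation examples $(Z_i',X_i')$, using one noise draw per point. Put
$$R_j=L^2\min(\bar\sigma_j,1).$$

*Training.* For each $\tau\in\{\bar\sigma_0,\dots,\bar\sigma_j\}$, start at $\Theta=0$ and run $n^2L^2$ steps of gradient descent, with step size $1/2$, on
$$\frac1{2n}\sum_{i=1}^n|\Theta\varphi_\tau(Z_i)-X_i|^2+\frac1{2n^2}\|\Theta\|_F^2. \tag{4}$$

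*Validation.* Among the resulting functions $f=\Theta\varphi_\tau$, let $\hat f_j$ minimize $\sum_i\min\{\|f(Z_i')-X_i'\|_*^2,R_j^2\}$.

We measure accuracy on a fresh stage-$j$ input by
$$\mathcal E_j(f)=\mathbb E_Z\min\{\|f(Z)-m(Z)\|_*^2,\ R_j^2\}.$$

**Theorem 3.** If $V$ is good, then $\mathbb E\,\mathcal E_j(\hat f_j)=\tilde O(\epsilon_n^2)$ for every stage $j$.

Theorems 1–3 are proved in Appendix B.

## 5 Distribution estimation

Let $\Pi_j$ be the Euclidean projection onto $\{v:|\Phi v|\le R_j,\ |Qv|\le\rho R_j\}$. It shortens each of the two components of $v$ if that component is too long. Put $c_j=\mathbf 1\{\bar\sigma_j\le1\}$. For $k\in I_j$ we run (3) with
$$u_k=c_jx_k+\Pi_j\big(\hat f_j(\Phi x_k,\sigma_k)-c_jx_k\big). \tag{5}$$
Thus we clip the predicted point at high noise and the predicted noise at low noise. Let $\hat P$ be the law of $x_K$ given the trained model.

**Theorem 4.** With probability at least $1-\delta$ over $V$, the following bounds hold. The expectation is over the data, the training noise and the frequencies $\omega_i$.

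**1)** Under Assumption 2, with $r\ge2d+1$ and $\rho=1$,
$$\mathbb E\,\mathsf W_1(\hat P,P_{\rm data})=\tilde O\Big(n^{-\frac{\beta+1}{2\beta+d}}\Big).$$

**2)** Under Assumption 1 alone, with $r>d$ and $\rho=n^{1/r}$,
$$\mathbb E\,\mathsf W_1(\hat P,P_{\rm data})=\tilde O\Big(n^{-\left(\frac1d-\frac1r\right)}\Big).$$

**3)** In setting (S), $\mathbb E\,\mathsf W_1(\hat P,P_{\rm data})=\tilde O(n^{-1/d})$.

None of these bounds depends on $D$. Training takes $\tilde O(Dn^5)$ operations, and drawing a sample takes $\tilde O(Dn^3)$.

The proof is in Appendix C. We make three comments.

**Optimality.** For $B$ large enough, item 1 matches the minimax lower bound over all estimators, up to logarithms (Divol, 2022; Tang and Yang, 2023). So does item 3 for distributions on a subspace (Singh and Póczos, 2018). The exponent in item 2 approaches the optimal value $1/d$ as $r$ grows. We do not claim that it is sharp for fixed $r$.

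**Adaptivity and generalization.** In item 1 the algorithm depends only on $n$ and $r$. One procedure is therefore optimal for all $\beta\ge1$ and all $2\le d<r/2$. For $d\ge3$ its error is $o(n^{-1/d})$. No law supported on $2n$ points achieves this, so the model is not memorizing its data.

**Score error.** On spheres, Example 1 and item 1 apply to the same trained network. Letting $n$ and $D$ grow, its score error diverges while its samples converge at the optimal rate.

## 6 Proof sketch of main results

**Theorem 2.** Near a typical input, $m$ is a ratio of two Laplace transforms. It is therefore analytic at the scale of the noise, for any data distribution. On a smooth manifold we prove more: $m$ is within $\tilde O(\tau^{\beta+1})$ of a polynomial on balls of radius $\tau$, however small the noise is. An iterated Gaussian smoothing turns either local statement into a global random feature representation. Its squared norm is controlled by the number of bandwidth cells near $\Phi\mathcal M$, which is $\tilde O(\tau^{-d})$ for $\tau\le1$.

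**Theorem 3.** Gradient descent converges to a ridge regression. We analyze it by a leave-one-out identity, which is insensitive to the output dimension. The effective number of parameters is again $\tilde O(\tau^{-d})$. By Lemma 2 the regression noise has size $\tilde O(\bar\sigma_j)$. The variance is thus $\tilde O(\tau^{2-d}/n)$, and it balances the bias at $\tau=\tau_n$.

**Theorem 4.** We couple the learned code process with the true one, stage by stage. They first separate during stage $j$ with probability of order $\sqrt{\mathcal E_j}/\bar\sigma_j$. Because of clipping, a separation moves the output by only $\tilde O(\rho\bar\sigma_j)$, so the noise level cancels. The orthogonal part is handled by a pathwise comparison. We never bound a divergence in the orthogonal directions, which is where the large score error lies.

## 7 Conclusion and discussion

A diffusion model with frozen low-rank random features, trained by gradient descent, learns distributions on unknown manifolds at the minimax rate. It does so in a regime where its score is provably inaccurate.

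**The role of the encoder.** In Chen et al. (2023) the decoder is tied to the encoder, so the encoder has to find the data subspace. With an untied output layer, the encoder only has to separate data points. A random one does this for curved and nonsmooth supports as well.

**Limitations.** The power of $\log n$ in our bounds grows with $r$, and we have not optimized the running time. The proof uses clipping and a separate output layer for each of the $L$ stages. Theorem 1 concerns scores only. We do not know whether features with a dense first layer also fail at generation.

## A Omitted proofs in Section 3

### A.1 Proof of Lemma 1

Apply $\Phi$ and $Q$ to (3), and unroll the second recursion. The vectors $V^\top\xi_k$ and $Q\xi_k$ are independent. The covariance of $\zeta_k$ follows by induction from $(1-\gamma)^2\sigma_k^2+\gamma\sigma_{k+1}^2=\sigma_{k+1}^2$. The weights sum to $1-(1-\gamma)^k=1-\sigma_k^2/n$. Finally,
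$$\sum_{l<k}a_{kl}\sigma_l\le\gamma\sigma_k\sum_{i\ge0}e^{-2i/n}e^{(i+1)/n}=(1+e^{1/n})\sigma_k\le2.2\,\sigma_k.\qquad\square$$

### A.2 Proof of Lemma 2

We use the following bound (Dasgupta and Gupta, 2003, Lemma 2.2). For a fixed unit vector $v$, the number $(ae^{1-a})^{r/2}$ bounds $\mathbb P(|\Phi v|^2\ge ar)$ when $a>1$, and bounds $\mathbb P(|\Phi v|^2\le ar)$ when $a<1$. Hence
$$\mathbb P(|\Phi v|\ge t)\le Ce^{-t^2/4},\qquad\mathbb P(|\Phi v|\le t)\le Ct^r. \tag{6}$$
Each of the at most three events used in a given setting is allowed failure probability $\delta/3$.

**Part (a).** Let $\mathcal S$ be any set of radius at most $C$ with $N(\mathcal S,\epsilon)\le C\epsilon^{-C}$ for $\epsilon\le1$. Let $\mathcal N_i$ be a smallest $2^{-i}$-net in it. By (6) and a union bound,
$$|\Phi(y-y')|\le C\sqrt{i+1}\,|y-y'|\quad\text{for all } i\ge0 \text{ and } y,y'\in\mathcal N_i\cup\mathcal N_{i+1}\cup\{0\}.$$
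Telescoping along nearest net points shows that $|\Phi(x-x_i)|\le C2^{-i}\sqrt{i+1}$, where $x_i\in\mathcal N_i$ is nearest to $x$. Taking $i=0$ gives $|\Phi x|\le C$. Taking $2^{-i}\asymp\min(|x-x'|,1)$ gives $|\Phi(x-x')|\le C\varpi(|x-x'|)$.

This applies to $\mathcal M$. In setting (M) it also applies to the enlarged set, which is a bounded union of Hölder images of $\mathbb B_2$. Since $\|x\|_*\le|\Phi x|+|x|$, part (a) follows.

**Part (b).** We first check that $N(\mathcal U,\epsilon)\le C\epsilon^{-2d}$ in setting (M). When $|x-x'|\ge1/B$, the secant is a Lipschitz function of $(x,x')$. Otherwise $x=\psi_i(u)$ and $x'=\psi_i(u+tv)$ with $|v|=1$. Up to sign, the secant is then the normalization of
$$\int_0^1D\psi_i(u+t'tv)\,v\,dt'.$$
This vector has norm at least $1/B$. It is Lipschitz in $(u,v,t)$, which ranges over a bounded set of dimension $2d$. So we may take $d'=2d$.

Now apply the argument of part (a) to $\mathcal U$, and let $C_1$ be the resulting constant. By (6), all points of a smallest $\epsilon$-net of $\mathcal U$ satisfy $|\Phi v|\ge2C_1\varpi(\epsilon)$, except with probability $C\epsilon^{-d'}\varpi(\epsilon)^r$. Since $r>d'$, this probability is at most $\delta/3$ for a small constant $\epsilon$. Then $|\Phi v|\ge C_1\varpi(\epsilon)$ on all of $\mathcal U$.

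**Part (c).** Write $\sigma=\sigma_k$ and $z=\Phi X+\sigma\xi$. If $\sigma>1$, the indicator in the definition of $\theta$ vanishes by (a). Assume $\sigma\le1$.

Let $X'$ be a conditionally independent copy of $X$ given $z$. Both $(z-\Phi X)/\sigma$ and $(z-\Phi X')/\sigma$ are standard Gaussian, so $|\Phi(X-X')|$ has $L^p$ norm at most $C\sigma\sqrt p$ for all $p\ge1$. Since $X-M_k=\mathbb E[X-X'\mid X,z]$, Jensen's inequality gives the same bound for $|\Phi(X-M_k)|$. In settings (M) and (S), part (b) extends the bound to $\|X-X'\|_*$ and hence to $\|X-M_k\|_*$. So $\theta$ is negligible in these settings.

Consider setting (G). For $t\in\{e^{-i}:0\le i\le L\}$, let $\mathcal N_t$ be a smallest $t$-net of $\mathcal M$, and set
$$\kappa_t(x)=\min_{y\in\mathcal N_t\setminus\{x\}}\frac{|\Phi(x-y)|}{|x-y|},\qquad Y_t(x)=\min\{1,\ t/\kappa_t(x)\}.$$
By (6), $\mathbb P_V(Y_t(x)\ge a)\le Ct^{r-d}a^{-r}$. Integrating gives $\mathbb E_VY_t(x)^r\le CLt^{r-d}$. By Markov's inequality, with probability $1-\delta/3$ we have $\mathbb E_XY_t(X)^r\le CL^2t^{r-d}$ for all these $t$.

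Choose $t\in[\sigma,e\sigma)$, and let $\hat y\in\mathcal N_t$ minimize $|z-\Phi y|$. By (a),
$$|\Phi(X-\hat y)|\le2\sigma|\xi|+C\sqrt L\,t.$$
Since also $|X-\hat y|\le2$, we obtain $|X-\hat y|\le C(|\xi|+\sqrt L)\,Y_t(X)$. As $\hat y$ is a function of $z$,
$$\mathbb E|X-M_k|^r\le2^r\,\mathbb E|X-\hat y|^r=\tilde O(\sigma^{r-d}).$$

Put $Y=|X-M_k|/\rho$, so that $\mathbb EY^r=\tilde O(\sigma^{r-d}/n)$. We have $\|X-M_k\|_*\le2\max\{|\Phi(X-M_k)|,Y\}$, and the first entry contributes negligibly to $\theta^2$. It remains to bound $\mathbb E[Y^2\mathbf 1\{Y>\sigma\}]$. Note that $r>d\ge2$.

- If $\sigma\ge n^{-1/d}$, it is at most $\sigma^{2-r}\mathbb EY^r=\tilde O(\sigma^{2-d}/n)=\tilde O(n^{-2/d})$.
- If $\sigma<n^{-1/d}$, it is at most $(\mathbb EY^r)^{2/r}=\tilde O(n^{-2/d})$. $\square$

### A.3 Computation in Example 1

Here $\mathbb EX=0$ and $|X|=1$. Pinsker's inequality, applied to the posterior and the prior, gives
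$$\mathbb E|m|^2\le2I(X;\Phi X+\sigma\xi)\le\mathbb E|\Phi X|^2/\sigma^2 .$$
The right side averages to $r/\sigma^2$ over $V$. Thus, on average over $V$, every function $f$ of the code has $\mathbb E|f-X|^2\ge1/2$ when $\sigma^2\ge2r$. Projecting the noisy point onto the span of $A$ shows that $\mathbb E|u^\star-X|^2\le(d+1)/\lambda$. The integrand in (2) is the difference of these two errors. Integrating over $D/(4r)\le\lambda\le D/(2r)$ gives the first claim.

If $r\le d$, the span of $A$ contains a unit vector $v$ with $\Phi v=0$. Reflection in $v^\perp$ preserves both $P_A$ and the code, so $\langle v,m\rangle\equiv0$. By Lemma 1, $\langle v,x_K\rangle\sim\mathsf N(0,\sigma_K^2/D)$. In contrast, $\langle v,X\rangle$ has variance $1/(d+1)$.

## B Omitted proofs in Section 4

### B.1 Proof of Theorem 1

Add the linear functions to $\mathcal H_D$, so that its dimension is at most $2D^p$. By (1), it suffices to bound from below the error of a denoiser with coordinates in $\mathcal H_D$.

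We work in the variable $y=X_t/\sqrt{h(t)}=\sqrt\lambda X+\xi$. Its density with respect to the standard Gaussian law $\mathcal G$ is $\mathbb E_Xe^{\sqrt\lambda\langle X,y\rangle-\lambda/2}$, which is at least $e^{-\lambda/2}$ by Jensen's inequality. So it suffices to work in $L^2(\mathcal G)$.

The component of $u^\star$ along the first column of $A$ is $g(A^\top y)$, where $g$ depends only on $d$ and $t$. The function $g$ is nonconstant and bounded by one, so it is not a polynomial. Let $H_j$ be the normalized Hermite polynomial of degree $j$. The functions $H_j(\langle v,\cdot\rangle)$ with $|v|=1$ span the Hermite polynomials of degree $j$. Hence there are $j>2p$ and a unit vector $v$ with
$$c_1:=|\mathbb E\,g(\xi)H_j(\langle v,\xi\rangle)|\in(0,1].$$

Put $\chi_A(y)=H_j(\langle Av,y\rangle)$. Then $\langle\chi_A,\chi_{A'}\rangle=\langle Av,A'v\rangle^j$. The operator $\mathbb E_A[\chi_A\otimes\chi_A]$ therefore has Hilbert–Schmidt norm
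$$(\mathbb E\langle Av,A'v\rangle^{2j})^{1/2}\le(2j/D)^{j/2}.$$
If $\Pi$ is the orthogonal projection onto $\mathcal H_D\cap L^2(\mathcal G)$, it follows that
$$\mathbb E_A\|\Pi\chi_A\|^2\le2D^p(2j/D)^{j/2}\to0 .$$

Let $F\in\mathcal H_D\cap L^2(\mathcal G)$ be at distance $\Delta$ from $g(A^\top\cdot)$. Testing against $\chi_A$ gives $c_1\le\Delta+(1+\Delta)\|\Pi\chi_A\|$. Thus $\Delta\ge c_1/2$ whenever $\|\Pi\chi_A\|\le c_1/4$. $\square$

### B.2 Proof of Theorem 2

Let $Z=(\Phi X+\sigma\xi,\sigma)$ be a stage-$j$ input. In both cases of the theorem, $\sigma\le\tau$. We extend $m(z,\cdot)$ evenly to negative noise levels and ignore the null set where the noise level is zero. By Lemma 2(a), $\|m\|_*\le C$ everywhere.

**Lemma 3.** There is an integer $1\le\ell\le L$ with the following property. Except with probability $Cn^{-4}$, we have $|\xi|\le L$, and there is a polynomial $p_Z$ of degree less than $2\ell$ such that
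$$\sup_{|v|\le\tau/L^2}\|m(Z+v)-p_Z(v)\|_*\le2^{-\ell}\,\tilde O(\epsilon_n).$$

*Proof in case 1.* Here $\tau/e\le\sigma\le\tau$. Write $Z=(z,\sigma)$ and $W=(\Phi X-z)/\sigma$, and let $\mathbb E'$ denote expectation given $Z$. Since $W$ is standard Gaussian, Markov's inequality gives $\mathbb E'e^{|W|^2/4}\le n^4$, except with probability $Cn^{-4}$. On this event, Jensen's inequality gives
$$\mathbb E'e^{|W|^2/(16L)}\le e .$$
By Bayes' rule,
$$m(z+v,\sigma')=\frac{\mathbb E'[Xe^{T}]}{\mathbb E'[e^{T}]},\qquad 
T=\frac{\sigma\langle W,v\rangle}{\sigma'^2}+\Big(1-\frac{\sigma^2}{\sigma'^2}\Big)\frac{|W|^2}2 .$$
For complex $v$ and $\sigma'$ with $|v|,|\sigma'-\sigma|\le c\sigma/L$, we have $|T|\le4c(1+|W|^2/L)$. For a small absolute $c$, convexity then gives $\mathbb E'(e^{|T|}-1)\le1/2$. Thus $m$ extends to this complex region as a holomorphic function bounded by $C$. By Cauchy's estimates on complex lines, its Taylor polynomial of degree $2L-1$ has error at most $C(C/L)^{2L}$ within radius $\tau/L^2$. Take $\ell=L$.

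*Proof in case 2.* Fix $x^\circ\in\mathcal M$. We approximate $m$ to accuracy $\tilde O(\tau^{\beta+1})$, by a polynomial of degree $\lceil\beta\rceil$, on the region
$$|z-\Phi x^\circ|\le2L\tau,\qquad0<|\sigma|\le2\tau .$$
Taking $x^\circ=X$ and $\ell=\lceil\beta\rceil$ then proves the lemma.

Choose a chart for $x^\circ$ as in Assumption 2(2), and translate it so that $\psi(0)=x^\circ$. Put $\phi=\Phi\psi$ and $a=L^2\tau$.

*Step 1: localization.* If $x\in\mathcal M\setminus\psi(\mathbb B_a)$, then $|x-x^\circ|\ge a/B$. So $|z-\Phi x|\ge ca$ by Lemma 2(b). On the other hand, $\psi(\mathbb B_\tau)$ has mass at least $c\tau^d$, and its codes lie within $3L\tau$ of $z$. The posterior mass outside $\psi(\mathbb B_a)$ is therefore at most $C\tau^{-d}e^{-cL^4}$. Up to a negligible error, $m(z,\sigma)=\int\psi\,d\nu$, where
$$\nu(du)\propto e^{q(u)-U(u)/\sigma^2}\mathbf 1_{\mathbb B_a}(u)\,du,\qquad U(u)=\tfrac12|z-\phi(u)|^2 .$$

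*Step 2: polynomial chart and density.* Let $\tilde\psi$ and $\tilde q$ be the Taylor polynomials at $0$, of degrees $\lceil\beta\rceil$ and $\lceil\beta\rceil-1$. Put $\tilde\phi=\Phi\tilde\psi$ and $\tilde U=\frac12|z-\tilde\phi|^2$. By Lemma 2(a), the coefficients of $\tilde\psi$ have bounded $*$-norm, and on $\mathbb B_a$,
$$\|\psi-\tilde\psi\|_*=\tilde O(a^{\beta+1}),\qquad|D\phi-D\tilde\phi|=\tilde O(a^\beta),\qquad|q-\tilde q|\le Ca^\beta .$$
Replacing the integrand $\psi$ by $\tilde\psi$ costs $\tilde O(a^{\beta+1})$. Replacing $q$ by $\tilde q$ changes $\nu$ by $Ca^\beta$ in total variation. Since $\tilde\psi$ oscillates by at most $Ca$, this costs $Ca^{\beta+1}$.

To replace $U$ by $\tilde U$, we use the following fact. If $\tilde\nu$ is $\kappa$-strongly log-concave on a convex set, then every $\nu'$ with a positive $C^1$ density relative to $\tilde\nu$ satisfies
$$\mathsf W_2(\nu',\tilde\nu)\le\kappa^{-1}\sup|\nabla\log(d\nu'/d\tilde\nu)| .$$
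This combines the transport and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000).

By Lemma 2(b), the least singular value of $D\tilde\phi(0)$ is at least $c$. Since $|z-\tilde\phi|\le Ca$ on $\mathbb B_a$, we have $cI\preceq\nabla^2\tilde U\preceq CI$ there. So $\tilde U/\sigma^2-\tilde q$ is $c\sigma^{-2}$-strongly convex. From $\nabla U=D\phi^\top(\phi-z)$ we also get $|\nabla U-\nabla\tilde U|=\tilde O(a^{\beta+1})$. The factors $\sigma^2$ cancel, and this replacement costs $\tilde O(a^{\beta+1})$ as well.

*Step 3: smoothness.* By the implicit function theorem, the minimizer $u(z)$ of $\tilde U$ satisfies $|u(z)|\le CL\tau$, and its derivatives of each fixed order are bounded. Substitute $u=u(z)+\sigma y$. Then
$$\frac{\tilde U(u)-\tilde U(u(z))}{\sigma^2}=y^\top Hy,\qquad H=\int_0^1(1-t)\,\nabla^2\tilde U(u(z)+t\sigma y)\,dt,$$
and $cI\preceq H\preceq CI$. The region $|y|>L$ has negligible mass, and the region $|y|\le L$ maps into $\mathbb B_a$. So $m$ is within $\tilde O(a^{\beta+1})$ of
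$$\tilde m(z,\sigma)=\frac{\int_{|y|\le L}\tilde\psi(u(z)+\sigma y)\,e^{\tilde q(u(z)+\sigma y)-y^\top Hy}\,dy}{\int_{|y|\le L}e^{\tilde q(u(z)+\sigma y)-y^\top Hy}\,dy}.$$
This expression is smooth in $(z,\sigma)$, including at $\sigma=0$. The denominator is at least $c$. Every derivative of either integrand of order at most $\lceil\beta\rceil+1$ is bounded by $C(1+|y|)^Ce^{-c|y|^2}$. Hence these derivatives of $\tilde m$ are bounded by $C$. Its Taylor polynomial of degree $\lceil\beta\rceil$ has error $C(L\tau)^{\lceil\beta\rceil+1}=\tilde O(\tau^{\beta+1})$. $\square$

**From local polynomials to random features.** Let $S\subset\mathbb R^{r+1}$ be the $3L\tau$-neighborhood of $\Phi\mathcal M\times\{0\}$. By Assumption 1 and Lemma 2(a),
$$S\text{ is covered by }\tilde O(N_\tau)\text{ balls of radius }b,\qquad N_\tau=\min(\tau,1)^{-d}\le n. \tag{7}$$
Put $g=m\mathbf 1_S$. Let $\mathsf Tg(Z)=\mathbb E\,g(Z+b\xi')$, where $\xi'$ is standard Gaussian in $\mathbb R^{r+1}$, and define
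$$F=g-(I-\mathsf T)^\ell g .$$
Each application of $I-\mathsf T$ lowers the degree of a polynomial by two, so $(I-\mathsf T)^\ell p_Z=0$. On the event of Lemma 3, we have $g=m$ on the ball of radius $\tau/L^2$ about $Z$. Therefore
$$\|F(Z)-m(Z)\|_*\le\sum_{i=0}^\ell\binom\ell i\,\mathbb E_{\xi'}\big\|g(Z+b\sqrt i\,\xi')-p_Z(b\sqrt i\,\xi')\big\|_* .$$
When $|\xi'|\le L^{3/2}$, the displacement stays in that ball. These terms sum to $\tilde O(\epsilon_n)$. For larger $\xi'$, Chebyshev's bound on the growth of a polynomial outside a ball shows that the integrand is at most $C(2|\xi'|)^{2\ell}$. That part is negligible. Off the event of Lemma 3 we use $\|F-m\|_*^2\le C4^L\le Cn^2$. Altogether,
$$\mathbb E_Z\|F(Z)-m(Z)\|_*^2=\tilde O(\epsilon_n^2).$$

Let $\hat g$ be the Fourier transform of $y\mapsto g(by)$. The transform of $y\mapsto F(by)$ is $\hat g(\omega)$ multiplied by
$$1-(1-e^{-|\omega|^2/2})^\ell\in\big[0,\ \ell e^{-|\omega|^2/2}\big].$$
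Fourier inversion thus gives $F(Z)=\mathbb E_\omega\big[\mathsf a(\omega)e^{\mathrm i\langle\omega,Z/b\rangle}\big]$ for standard Gaussian $\omega$, where $\|\mathsf a\|_*\le C\ell\|\hat g\|_*$. By Plancherel's theorem and (7),
$$\mathbb E\|\mathsf a(\omega)\|_*^2\le C\ell^2\,\mathrm{vol}(S)/b^{r+1}=\tilde O(n).$$
Choose $\Theta$ so that $\Theta\varphi_\tau(Z)=J^{-1}\sum_i\mathrm{Re}\big[\mathsf a(\omega_i)e^{\mathrm i\langle\omega_i,Z/b\rangle}\big]$. This is an unbiased estimate of $F(Z)$ with variance $\tilde O(n/J)$. Moreover $\mathbb E\|\Theta\|_*^2=\tilde O(n)$. Both additional terms in the theorem are therefore $\tilde O(1/n)$. $\square$

### B.3 Proof of Theorem 3

Fix a stage, and write $R=R_j$ and $\mathcal E=\mathcal E_j$. For a stage-$j$ example let $\eta=X-m(Z)$. Then
$$\mathbb E[\eta\mid Z]=0,\qquad\mathbb E\big[\|\eta\|_*^2\,\mathbf 1\{\|\eta\|_*>R/4\}\big]\le\theta^2. \tag{8}$$
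The minimizer of (4) acts on each output coordinate by the same linear map. It is therefore also the minimizer when both norms in (4) are replaced by $*$-norms.

**Lemma 4.** Fix $\varphi=\varphi_\tau$, and let $f^\circ=\Theta^\circ\varphi$ minimize (4). For every $\Theta$ and every subspace $E\subset\mathbb R^{2J}$,
$$\mathbb E\,\mathcal E(f^\circ)\le4\Big(\mathbb E\|\Theta\varphi(Z)-m(Z)\|_*^2+\frac{\|\Theta\|_*^2}{n^2}+\theta^2\Big)+\frac{3R^2}n\Big(\dim E+2n^2\,\mathbb E\,\mathrm{dist}(\varphi(Z),E)^2\Big).$$

*Proof.* Take $n+1$ independent examples. Let $\Psi$ be the matrix with rows $\varphi(Z_i)^\top$, and let
$$H=\Psi(\Psi^\top\Psi+n^{-1}I)^{-1}\Psi^\top .$$
Let $f_{-i}$ minimize (4) with example $i$ left out. Adding the example $(Z_i,f_{-i}(Z_i))$ does not change this minimizer. Hence $(1-H_{ii})f_{-i}(Z_i)=\sum_{l\ne i}H_{il}X_l$. With $m_l=m(Z_l)$, this reads
$$(1-H_{ii})\big(f_{-i}(Z_i)-m_i\big)=\Big(\sum_lH_{il}m_l-m_i\Big)+\sum_{l\ne i}H_{il}\eta_l .$$

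Condition on all the inputs, and sum the truncated squared errors over $i$. At most $2\operatorname{tr}H$ indices have $H_{ii}>1/2$, and each of them contributes at most $R^2$. Put $v_l=\mathbb E[\|\eta_l\|_*^2\mid Z_l]$. Since $H^2\preceq H$, the other indices contribute in expectation at most
$$4\sum_i\Big\|\sum_lH_{il}m_l-m_i\Big\|_*^2+4\sum_lH_{ll}v_l .$$
The first sum is the residual of ridge regression on the noiseless labels. It is at most $\sum_i\|\Theta\varphi(Z_i)-m_i\|_*^2+n^{-1}\|\Theta\|_*^2$. By (8) and $H_{ll}\le1$, the second sum has expectation at most $\frac{R^2}{16}\mathbb E\operatorname{tr}H+(n+1)\theta^2$.

Finally, $\operatorname{tr}H=\sum_i\varsigma_i^2/(\varsigma_i^2+n^{-1})$, where the $\varsigma_i$ are the singular values of $\Psi$. The Eckart–Young theorem gives
$$\operatorname{tr}H\le\dim E+n\sum_i\mathrm{dist}(\varphi(Z_i),E)^2 .$$
Take expectations, divide by $n+1$, and use exchangeability. $\square$

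**Lemma 5.** Conditionally on the candidates, $\mathbb E\,\mathcal E(\hat f_j)\le C\big(\min_f\mathcal E(f)+\theta^2+R^2L/n\big)$, where the minimum is over the candidates.

*Proof.* For a candidate $f$, set
$$\Lambda_f=\min\{\|f-X\|_*^2,R^2\}-\min\{\|\eta\|_*^2,R^2\},\qquad g=\min\{\|f-m\|_*,R\},$$
where $f$ and $m$ are evaluated at $Z$. Then $|\Lambda_f|\le\min\{R^2,2Rg\}$. Let $G$ be the event $\|\eta\|_*\le R/4$. We distinguish two cases according to $Z$.

- Suppose $\|f-m\|_*\le3R/4$. On $G$, the variable $\Lambda_f$ equals $g^2-2\langle f-m,\eta\rangle_*$, an expression whose conditional mean is $g^2$. Off $G$, the two differ by at most $40\|\eta\|_*^2$.
- Otherwise $\Lambda_f\le R^2\le2g^2$. On $G$ we have $\Lambda_f\ge3R^2/16$, and off $G$ we have $\Lambda_f\ge3R^2/16-32\|\eta\|_*^2$.

By (8),
$$\tfrac3{16}\mathcal E(f)-40\theta^2\le\mathbb E\Lambda_f\le2\mathcal E(f)+40\theta^2,\qquad\operatorname{Var}\Lambda_f\le4R^2\mathcal E(f).$$
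There are at most $L$ candidates. By Bernstein's inequality, with probability at least $1-1/n$, the validation average of every $\Lambda_f$ is within $\mathcal E(f)/16+CR^2L/n$ of its mean. Since $\hat f_j$ minimizes this average, the claimed bound holds on that event. The complement contributes at most $R^2/n$. $\square$

We now prove the theorem. In settings (G) and (S) with $\bar\sigma_j<\tau_n$, it follows from $\mathcal E\le R^2\le L^4\epsilon_n^2$. In all other cases, one of the candidate scales $\tau$ satisfies the hypothesis of Theorem 2. Fix that scale.

**Effective dimension.** On each ball in (7), expand $\varphi_\tau$ to degree $L-1$ about the center. Let $E$ be the span of all the Taylor coefficients, so that $\dim E=\tilde O(N_\tau)$. At any point of $S$, the squared remainder has expectation over the frequencies at most
$$\frac{(2L-1)!!}{(L!)^2}\le\frac{2^L}{L!},$$
which is negligible. So is $\mathbb P(Z\notin S)$, and $|\varphi_\tau|=1$ everywhere. Since $\tau\ge\max(\bar\sigma_j,\tau_n)$ and $d\ge2$,
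$$R^2N_\tau/n\le L^4\min(\tau,1)^{2-d}/n\le L^4\epsilon_n^2 .$$
Lemma 4, Theorem 2 and Lemma 2(c) now give $\mathbb E\,\mathcal E(f^\circ)=\tilde O(\epsilon_n^2)$.

**Optimization.** Let $\Sigma=n^{-1}\sum_i\varphi_\tau(Z_i)\varphi_\tau(Z_i)^\top+n^{-2}I$. Its spectrum lies in $[n^{-2},2]$. After $T$ steps, the iterate satisfies
$$\Theta_T-\Theta^\circ=-\Theta^\circ(I-\Sigma/2)^T .$$
Comparing the objective at $\Theta^\circ$ and at $0$ gives $\|\Theta^\circ\|_*\le Cn$. For $T=n^2L^2$, the trained function is therefore uniformly within $Cne^{-L^2/2}$ of $f^\circ$. Lemma 5 completes the proof. $\square$

## C Omitted proofs in Section 5

**Lemma 6.** Suppose that $\|x\|_*\le C$ on $\mathcal M$. For any measurable functions $f_0,\dots,f_{L-1}$ used in (5),
$$\mathsf W_1(\hat P,P_{\rm data})\le CL^4\rho\,(\theta+n^{-1/2})+CL^3\rho\sum_{j<L}\sqrt{\mathcal E_j(f_j)} .$$

*Proof.* Let $W$ be a Brownian motion in $\mathbb R^r$, independent of $X$. Put
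$$z_k^\star=\Phi X+W(\sigma_k^2),\qquad M_k=m(z_k^\star,\sigma_k).$$
Given $z_k^\star$, the point $X$ is independent of the earlier codes. By the Brownian bridge formula,
$$z_{k+1}^\star\mid X,z_0^\star,\dots,z_k^\star\ \sim\ \mathsf N\big((1-\gamma)z_k^\star+\gamma\Phi X,\ \gamma\sigma_{k+1}^2I_r\big). \tag{9}$$
In particular, $(z_k^\star)$ is a Markov chain. The sampler's code $\hat z_k=\Phi x_k$ is also a Markov chain, because $\Pi_j$ acts separately on the two components. It is independent of the orthogonal noise.

For $k\in I_j$ and $w,a$ in the range of $Q$, define
$$T_k(w,a)=(1-\gamma)w+\gamma\big(c_jw+\Pi_j(a-c_jw)\big).$$
Both $\Pi_j$ and $I-\Pi_j$ are $1$-Lipschitz, so
$$|T_k(w,a)-T_k(w',a')|\le|w-w'|+\gamma\min\{|a-a'|,\ 2\rho R_j\}. \tag{10}$$
We compare three orthogonal processes. All three start at $Qx_0$ and receive the same orthogonal noise, which is independent of $X$ and of both code chains. Before the noise is added, their updates are
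$$\bar w_k\mapsto(1-\gamma)\bar w_k+\gamma QM_k,\qquad
\tilde w_k\mapsto T_k\big(\tilde w_k,Qf_j(z_k^\star,\sigma_k)\big),\qquad
\hat w_k\mapsto T_k\big(\hat w_k,Qf_j(\hat z_k,\sigma_k)\big).$$
The pair $(\hat z,\hat w)$ is the sampler.

**Step 1: $\bar w$ converges to the data.** Let
$$\Delta_k=\big(\|X-M_k\|_*-\tfrac14L^2\min(\sigma_k,1)\big)_+,$$
so that $\mathbb E\Delta_k\le\theta$. Unrolling the recursion as in Lemma 1,
$$\bar w_k-QX=\sum_{l<k}a_{kl}\,Q(M_l-X)-\frac{\sigma_k^2}nQX+\zeta_k .$$
For $\sigma_k\le1$, the bound on the weights in Lemma 1 yields
$$|\bar w_k-QX|\le\rho\Big(0.55\,L^2\sigma_k+\sum_{l<k}a_{kl}\Delta_l\Big)+\sigma_k+|\zeta_k|. \tag{11}$$
Since $\sigma_K\le n^{-1/2}$ and $\mathbb E|\zeta_K|\le\sigma_K$, we obtain
$$\mathbb E|\bar w_K-QX|\le C\rho\,(L^2n^{-1/2}+\theta).$$

**Step 2: $\tilde w$ stays close to $\bar w$.** The update of $\bar w_k$ differs from $T_k(\bar w_k,QM_k)$ by a vector of length $\gamma\Gamma_k$, where
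$$\Gamma_k=\big(|QM_k-c_j\bar w_k|-\rho R_j\big)_+ .$$
If $c_j=0$, then $\Gamma_k=0$. If $c_j=1$, then $R_j\ge L^2\sigma_k$ and $|Q(M_k-X)|\le\rho(L^2\sigma_k/4+\Delta_k)$. So (11) gives
$$\Gamma_k\le\rho\Big(\Delta_k+\sum_{l<k}a_{kl}\Delta_l\Big)+\big(\sigma_k+|\zeta_k|-0.2\,L^2\sigma_k\big)_+ .$$
The last term has negligible mean, because $\mathbb P(|\zeta_k|>(1+t)\sigma_k)\le e^{-t^2/2}$ for every $D$. Now sum (10) over $k$, using $\gamma\le2/n$ and $K\gamma\le2L$. This gives
$$\mathbb E|\tilde w_K-\bar w_K|\le4\rho\sum_j\sqrt{\mathcal E_j(f_j)}+4L\rho\theta+Cn^{-1/2}.$$

**Step 3: divergence between the code chains.** Let $v_k$ be the code of the prediction (5) when the current code is $z_k^\star$. For $k\in I_j$,
$$|v_k-\Phi M_k|\le2\min\{\|f_j(z_k^\star,\sigma_k)-M_k\|_*,R_j\}+\big(|\Phi M_k-c_jz_k^\star|-R_j\big)_+ .$$
The last term vanishes if $c_j=0$. If $c_j=1$, then $z_k^\star-\Phi M_k=\mathbb E[W(\sigma_k^2)\mid z_k^\star]$, so the term has negligible second moment by Jensen's inequality.

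For a bounded random vector $U$, a fixed vector $v$ and $Y=\sqrt\kappa\,U+\xi$, we have
$$\mathsf{KL}\big(\mathrm{Law}(Y)\,\|\,\mathsf N(\sqrt\kappa\,v,I)\big)=\frac\kappa2\mathbb E|U-v|^2-I(U;Y)\le\frac\kappa2\Big(\mathbb E|U-v|^2-\mathbb E\big|U-\mathbb E[U\mid Y]\big|^2\Big).$$
The inequality holds because $I(U;Y)$ is half the integral, over signal-to-noise ratios in $[0,\kappa]$, of the nonincreasing minimum mean square error (Guo et al., 2005).

Apply this conditionally on $z_k^\star$, with $U=\Phi X$, $v=v_k$ and $\kappa=\gamma/\sigma_{k+1}^2$. By (9), the expected divergence of the true transition from the learned one is at most
$$\frac{\gamma}{2\sigma_{k+1}^2}\Big(\mathbb E|v_k-\Phi M_k|^2+e_k-e_{k+1}\Big),\qquad e_k=\mathbb E|\Phi(X-M_k)|^2 .$$
The sequence $e_k$ is nonincreasing, and $e_k\le r\sigma_k^2$. Also $\sigma_{k+1}\ge\bar\sigma_j/e$ on $I_j$. Start both chains at $z_{jn}^\star$ and run them through stage $j$. By the chain rule, the expected divergence between the two path laws is at most
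$$C\big(\mathcal E_j(f_j)/\bar\sigma_j^2+1/n\big). \tag{12}$$

**Step 4: coupling.** Couple $\hat z_0$ and $z_0^\star$ maximally. They differ with probability at most $\mathbb E|\Phi X|/\sigma_0\le Cn^{-1/2}$. If the chains have agreed up to the start of a stage, couple their paths through that stage maximally. Otherwise run them independently. Finally, draw $X$ from its conditional law given the path $z^\star$.

Let $E_j$ be the event that the first disagreement arises in stage $j$. We include an initial disagreement in $E_0$. By (12) and the inequalities of Pinsker and Jensen,
$$\mathbb P(E_j)\le C\Big(\sqrt{\mathcal E_j(f_j)}\big/\bar\sigma_j+n^{-1/2}\Big).$$
If no $E_j$ occurs, then $\hat z_K=z_K^\star$ and $\hat w_K=\tilde w_K$. On $E_j$, the bound (10) and the monotonicity of the radii give $|\hat w_K-\tilde w_K|\le4L\rho R_j$.

Outside an event of negligible probability, we also have $|\hat z_K-z_K^\star|\le CLR_j$ on $E_j$. There are two cases.

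- Let $c_j=1$. Then $\hat z_K-\hat z_{jn}$ is a drift of length at most $2LR_j$ plus a centered Gaussian vector with covariance at most $\bar\sigma_j^2I_r$. The increment $z_K^\star-z_{jn}^\star$ is also such a Gaussian vector. The two chains agree at time $jn$.
- Let $c_j=0$, so that $R_j=L^2$. At the start of the first stage with $c_{j'}=1$, the code $\hat z$ is a vector of length at most $L^2$ plus a centered Gaussian vector with covariance at most $I_r$. The increment bound of the previous case then gives $|\hat z_K|\le CL^3$, while $|z_K^\star|\le CL$.

Both final codes have second moment $\tilde O(1)$, so the exceptional event contributes negligibly. Since $R_j=L^2\min(\bar\sigma_j,1)$,
$$\mathbb E\big[|\hat w_K-\tilde w_K|+|\hat z_K-z_K^\star|\big]\le CL^3\rho\sum_j\Big(\sqrt{\mathcal E_j(f_j)}+n^{-1/2}\Big).$$

To finish, note that $|x_K-X|\le|\hat w_K-QX|+|\hat z_K-\Phi X|$ and $\mathbb E|z_K^\star-\Phi X|\le\sqrt{r/n}$. Adding the bounds of Steps 1, 2 and 4 proves the lemma. $\square$

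**Proof of Theorem 4.** By Lemma 2, the matrix $V$ is good with probability at least $1-\delta$. Apply Lemma 6 with $f_j=\hat f_j$ and take expectations. Theorem 3, Lemma 2(c) and $\epsilon_n\ge n^{-1/2}$ give
$$\mathbb E\,\mathsf W_1(\hat P,P_{\rm data})=\tilde O(\rho\,\epsilon_n).$$
This is the claimed rate in each of the three settings.

One gradient step costs $O(DJn)$ operations. There are at most $L^2$ training runs, each of $n^2L^2$ steps, so training costs $\tilde O(Dn^5)$. Sampling uses $nL$ network evaluations, each of cost $O(DJ)$. $\square$
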